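# Beyond Bounded Responses: When Does Unrolled Differentiation Converge?

Claude

*Autonomous unpublished manuscript*

## Abstract

Mlodozeniec et al. showed that differentiating through stochastic gradient descent (SGD) asymptotically recovers influence functions (IFs), even for non-convex losses. Their theorem assumes that the derivative stays bounded, and it leaves the component in the Hessian nullspace uncontrolled. We remove that assumption and prove that the entire derivative converges almost surely, to the IF plus an explicit series in the nullspace. We also find the exact condition on the learning rate. For a Hessian of Hölder smoothness $\alpha\in(0,2]$ and decreasing step sizes, it is $\sum_t\eta_t^{1+\alpha/2}<\infty$, and every schedule that violates it admits a counterexample. For analytic losses and all but countably many weightings of the example, a local Polyak–Łojasiewicz inequality is the only geometric hypothesis needed. In that setting the derivative also predicts actual retraining to second order, uniformly over an infinite training run.

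## 1 Introduction

Training data attribution asks how a trained model would change if an example were given less weight. Two tools answer this without retraining. *Influence functions* [2] apply an inverse Hessian to the example's gradient at the final weights. *Unrolled differentiation* [3, 4] differentiates the training run itself, and the resulting derivative is called the *response*.

**Connecting the two**. For strongly convex losses, the response of SGD converges in mean square to the implicit derivative [5]. For non-convex losses, the strongest result we know is Theorem 2 of Mlodozeniec et al. [1]. It states that the response approaches the IF up to a vector in the Hessian nullspace.

**What remains open**. That theorem leaves three questions. It assumes that the response is bounded, but when is this true? It allows the nullspace component to wander forever, but does it? Finally, it differentiates before letting training time grow. Does the limit describe a model that is really retrained to convergence?

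**Core contributions**. (1) We prove that the whole response converges, with no boundedness assumption, and we give its limit and rates (Theorem 1). (2) We show that our step size condition is sharp at every level of smoothness $\alpha\in(0,2]$ (Theorem 2). (3) We show that differentiation commutes with infinite training when the manifold of minima survives reweighting (Theorem 3). For analytic losses it survives at all but countably many weights (Theorem 4). The paper is theoretical, and the proofs are in Section A.

## 2 Background

**Downweighted SGD**. Let $\mathcal L=\frac1N\sum_{n=1}^N\ell_n$, with each $\ell_n\in C^2(\mathbb R^d)$. Fix an example $k$ and write $H:=\nabla^2\mathcal L$ and $g:=\nabla\ell_k$. As in [1], the batch indicators $\delta^t\in\{0,1\}^N$ are i.i.d., independent of $\theta_0$, and satisfy $\mathbb E\delta^t_n=B/N$. The quantities

$$\hat{\mathcal L}_t:=\frac1B\sum_n\delta_n^t\ell_n,\qquad \hat H_t:=\nabla^2\hat{\mathcal L}_t,\qquad \hat g_t:=\frac NB\delta_k^t\,g$$

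have means $\mathcal L$, $H$ and $g$. Giving example $k$ the weight $1-N\varepsilon$ yields SGD on $\mathcal L-\varepsilon\ell_k$:

$$\theta_{t+1}(\varepsilon)=\theta_t(\varepsilon)-\eta_t\,(\nabla\hat{\mathcal L}_t-\varepsilon\hat g_t)(\theta_t(\varepsilon)),\qquad\theta_0(\varepsilon)=\theta_0.\tag{1}$$

(The update in [1] uses the weight $1-\varepsilon$, which only rescales the response by $1/N$.) Throughout, the step sizes are deterministic and positive, with $\eta_t\to0$ and $\sum_t\eta_t=\infty$.

**Response and influence functions**. Put $\theta_t:=\theta_t(0)$ and $r_t:=\theta_t'(0)$. Then

$$r_{t+1}=(I-\eta_t\hat H_t(\theta_t))\,r_t+\eta_t\hat g_t(\theta_t),\qquad r_0=0.\tag{2}$$

The influence function is $r_{\tt IF}(\theta):=H(\theta)^+g(\theta)$, where $(\cdot)^+$ is the pseudoinverse.

**Degenerate minima**. We use three local notions.

**Definition 1. (Types of minimum)**. Let $\nabla\mathcal L(\theta_*)=0$ and $H(\theta_*)\succeq0$. Let $P$ be the orthogonal projector onto $\operatorname{Range}H(\theta_*)$. We call $\theta_*$

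- a *Morse–Bott minimum* if $P\nabla\mathcal L(\theta)=0$ implies $\nabla\mathcal L(\theta)=0$ for $\theta$ near $\theta_*$;
- a *regular minimum* if, in addition, $g\in\operatorname{Range}H$ at all critical points near $\theta_*$;
- a *persistent minimum* if $P(\nabla\mathcal L-\varepsilon g)(\theta)=0$ implies $(\nabla\mathcal L-\varepsilon g)(\theta)=0$ for $(\theta,\varepsilon)$ near $(\theta_*,0)$.

By the implicit function theorem, the first condition says that the nearby critical points form a $C^1$ manifold of dimension $\dim\operatorname{Null}H(\theta_*)$. For $C^2$ losses, this holds at any local minimum around which the Polyak–Łojasiewicz (PL) inequality $\|\nabla\mathcal L\|^2\ge c\,(\mathcal L-\mathcal L(\theta_*))$ holds with some $c>0$ [6, Theorem 2.16 and Corollary 2.17]. Persistence is a local form of the parametric Morse–Bott condition of Arbel and Mairal [7]. It implies regularity (Section A.5).

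**The existing theorem**. Let $\mathcal S^m$ be the set of critical points with $H\succeq0$. The hypotheses of [1] are as follows.

**A1**. $H$ and $g$ are bounded and Lipschitz.

**A2**. $\sum_t\eta_t=\infty$ and $\sum_t\eta_t^2<\infty$.

**A3**. $\sup_t\|(\theta_t,r_t)\|<\infty$ almost surely.

**A4**. $g\in\operatorname{Range}H$ on $\mathcal S^m$.

**A5**. On $\mathcal S^m$, the nonzero eigenvalues of $H$ have a positive lower bound.

**A6**. Gradient flow converges to points of $\mathcal S^m$, uniformly over starting points in a compact neighbourhood of $\mathcal S^m$, with $\int_0^\infty\|\theta(s)-\theta(\infty)\|\,ds$ bounded.

Theorem 2 of [1] says that, when $\theta_t$ approaches $\mathcal S^m$, the pair $(\theta_t,r_t)$ almost surely approaches the set $\{(\theta,r):\theta\in\mathcal S^m,\ r-r_{\tt IF}(\theta)\in\operatorname{Null}H(\theta)\}$. We first show that this conclusion rests on A3, and that the other hypotheses imply our geometric one.

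**Proposition 1. (The roles of A1–A6)**.

(a) Assume A2. Almost surely, if $(\theta_t,r_t)$ is bounded and $\nabla\mathcal L(\theta_t)\to0$, then $H(\theta)r=g(\theta)$ at every cluster point $(\theta,r)$. Hence the theorem of [1] remains true with A4–A6 deleted.

(b) Under A1 and A4–A6, every point of $\mathcal S^m$ is a regular minimum.

## 3 When does unrolled differentiation converge?

### 3.1 The whole response converges almost surely

For $0<\alpha\le1$, call a map *$\alpha$-smooth* if it is locally $\alpha$-Hölder. For $1<\alpha\le2$, require instead a locally $(\alpha-1)$-Hölder derivative. Let $\tau_t:=\sum_{s<t}\eta_s$ and $v_j:=\sum_{t:\,j\le\tau_t<j+1}\eta_t^2$. For $\alpha\in(0,2]$, we make two assumptions.

**B1**. $H$ and $g$ are $\alpha$-smooth.

**B2**. $\sum_j v_j^{\alpha/2}<\infty$.

For $\alpha=2$, B2 is just $\sum_t\eta_t^2<\infty$. For nonincreasing steps it is equivalent to $\sum_t\eta_t^{1+\alpha/2}<\infty$. For $\eta_t\asymp t^{-\beta}$ it reads $\beta>2/(2+\alpha)$.

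**Theorem 1. (Convergence of the response)**. Assume B1 and B2. Almost surely, if some cluster point of $(\theta_t)$ is a regular minimum, then the following hold.

(a) The pair $(\theta_t,r_t)$ converges to a single point $(\theta_\infty,r_\infty)$, and $r_\infty-r_{\tt IF}(\theta_\infty)\in\operatorname{Null}H(\theta_\infty)$.

(b) Each $J_n:=\lim_{t\to\infty}\partial\theta_t/\partial\theta_n$ exists and has range in $\operatorname{Null}H(\theta_\infty)$, and

$$r_\infty=r_{\tt IF}(\theta_\infty)+\sum_{t=0}^\infty\eta_t\,J_{t+1}\,\hat g_t(\theta_t).\tag{3}$$

If $r^{(n)}_t$ solves Eq. (2) for $t\ge n$ with $r^{(n)}_n=0$, then $\lim_{n\to\infty}\lim_{t\to\infty}r_t^{(n)}=r_{\tt IF}(\theta_\infty)$.

(c) If $\alpha=2$ and $\eta_t\asymp t^{-\beta}$ with $\frac12<\beta<1$, then, with random constants,

$$\|r_t-r_\infty\|=O\big(t^{1/2-\beta}\sqrt{\log t}\big),\qquad\|H(\theta_t)r_t-g(\theta_t)\|=O\big(t^{-\beta/2}\sqrt{\log t}\big).$$

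*Proof sketch*. We cut training into blocks over which the step sizes sum to about one. The noise in block $j$ has size $\sqrt{v_j}$. For $\alpha\le1$, freezing the Hessian at a nearby minimum costs errors controlled by $\sum_jv_j^{\alpha/2}$. For $\alpha>1$ the first-order errors need not be summable. We show that they combine into a martingale and a telescoping sum, with a remainder controlled by the same series. ■

**Commentary on Theorem 1**. Neither the weights nor the response are assumed to be bounded. For $C^4$ losses, the step sizes allowed are exactly those of A2. Each summand in Eq. (3) is the lasting effect of downweighting the example at one step, and it lies in the nullspace. The IF is the part of the response that no finite set of steps accounts for. It is recovered exactly when downweighting begins later and later.

**Assumptions**. By Proposition 1(a), the range condition is necessary at the limit point. The Morse–Bott condition cannot be dropped either. Take full batches, $\mathcal L=x^4/4$, $\ell_k=x^2/2$, $x_0=\frac12$ and $\eta_t\le1$. Then A4 holds, $x_t\downarrow0$ and $\sum_t\eta_tx_t^2=\infty$. For any $K>0$, eventually $r_{t+1}-K\ge(1-3\eta_tx_t^2)(r_t-K)$. Hence $r_t\to\infty$.

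### 3.2 The step size condition is sharp

**Theorem 2. (Divergence when B2 fails)**. For each $\alpha\in(0,2]$ there are two training problems in $\mathbb R^3$ that satisfy B1 and have the following properties for every schedule with $\eta_t\le\frac12$. In both, the origin is a regular minimum and almost surely a cluster point of $(\theta_t)$. It is almost surely the limit if A2 holds.

(a) In the first problem, if B2 fails, then $\|r_t\|\to\infty$ almost surely.

(b) In the second, if $\eta_t\asymp t^{-\beta}$ with $\frac12<\beta<\frac2{2+\alpha}$, then even the component of $r_t$ in $\operatorname{Range}H(0)$ is almost surely unbounded.

*Proof sketch*. Noise keeps SGD at distance about $\sqrt{v_j}$ from the minima. We arrange for the curvature along the valley to be about $-v_j^{\alpha/2}$ there, so that the response is amplified in every block. ■

**Commentary on Theorem 2**. Take $\alpha=1$, the local smoothness used in [1], and $\frac12<\beta<\frac23$. The schedule satisfies A2 and SGD converges to a regular minimum. Yet the response does not approach the IF, even modulo the nullspace. The theorem concerns the worst case: our construction uses a particular initialisation and batch distribution.

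## 4 What does the limit predict?

### 4.1 Retraining to convergence

Convergence of $r_t$ does not by itself describe retraining. Take full batches, $\mathcal L=y^2/2$, $\ell_k=xy$ and $\theta_0=(1,0)$. This point is a regular minimum, and $r_t\to(0,1)$. But for every $\varepsilon\ne0$, the only critical point of $\mathcal L-\varepsilon\ell_k$ is the origin, so retraining cannot converge near $(1,0)$. Persistence excludes this behaviour.

**Theorem 3. (Differentiation commutes with infinite training)**. Let each $\ell_n$ be $C^\infty$, assume A2, and fix an integer $p\ge2$. Almost surely, if some cluster point of $(\theta_t)$ is a persistent minimum, then there is a random $\varepsilon_0>0$ such that the curves $\theta_t(\cdot)$ converge in $C^p[-\varepsilon_0,\varepsilon_0]$ to a curve $\theta_\infty(\cdot)$. In particular $\theta_\infty'(0)=r_\infty$, and for some random $C<\infty$,

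$$\sup_{0\le t\le\infty}\|\theta_t(\varepsilon)-\theta_t-\varepsilon r_t\|\le C\varepsilon^2\qquad\text{for all }|\varepsilon|\le\varepsilon_0.\tag{4}$$

*Proof sketch*. We treat the whole curve $\theta_t(\cdot)$ as one stochastic approximation in a Sobolev space. Persistence gives it an attracting manifold of equilibria. ■

**Commentary on Theorem 3**. Eq. (4) couples the linear prediction to an exact sample of the retrained model. Suppose a $C^2$ measurement $m$ is constant on the minima near $\theta_\infty$. Then $\nabla m(\theta_\infty)$ is orthogonal to the nullspace, so

$$m(\theta_\infty(\varepsilon))=m(\theta_\infty)+\varepsilon\,\nabla m(\theta_\infty)^\top r_{\tt IF}(\theta_\infty)+O(\varepsilon^2).$$

The radius $\varepsilon_0$ depends on the run. We do not claim that it reaches $1/N$, which is full removal.

### 4.2 The range condition is generic

We can expand Eq. (1) about any base value $\varepsilon=s$. This replaces $\mathcal L$ by $\mathcal L_s:=\mathcal L-s\ell_k$ and leaves $\hat g_t$ unchanged. Theorems 1 and 3 still apply, because their proofs use the batches only through the fact that $(\hat{\mathcal L}_t,\hat g_t)$ is i.i.d., finitely valued and unbiased.

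**Theorem 4. (Generic weights)**. There is a countable set $\mathcal E\subset\mathbb R$ such that, for $s\notin\mathcal E$, every Morse–Bott minimum of $\mathcal L_s$ is regular. If the $\ell_n$ are real-analytic, every such minimum is persistent.

*Proof sketch*. If the conclusion fails at $s$, then some open set of pairs $(\theta,s')$ contains critical points for $s'=s$ and for no other value. This can happen only countably often. ■

**Key takeaways from Sections 3 and 4**. Consider analytic losses, such as GELU or tanh networks with cross-entropy, and any schedule satisfying A2. For $s\notin\mathcal E$, the conclusions of Theorems 1 and 3 hold almost surely whenever SGD accumulates at a local minimum satisfying the PL inequality. None of A1 and A3–A6 has to be assumed. The value $s=0$ may be exceptional, but an arbitrarily small random $s$ with a continuous distribution avoids $\mathcal E$ almost surely.

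## 5 Conclusion

At a regular minimum, the response of SGD converges under a sharp condition that links the learning rate to the smoothness of the loss. At a persistent minimum of a smooth loss, its limit is the derivative of the fully retrained model. Minima that violate the PL inequality, and lower bounds on the radius $\varepsilon_0$, remain open.

## A Proofs

Write $\mathcal F_t:=\sigma(\theta_0,\delta^0,\dots,\delta^{t-1})$. Positive constants $c,C$ may change between lines.

### A.1 Stochastic approximation near a manifold of equilibria

**Blocks**. Take $t_0$ such that $\eta_t\le\frac12$ for $t\ge t_0$. Define

$$n_j:=\min\{t\ge t_0:\tau_t-\tau_{t_0}\ge j\},\qquad I_j:=[n_j,n_{j+1}),\qquad\bar v_j:=\sum_{t\in I_j}\eta_t^2.$$

The steps in each block sum to between $\frac12$ and $\frac32$. For nonincreasing steps, both $\bar v_j^{\alpha/2}$ and $\sum_{I_j}\eta_t^{1+\alpha/2}$ therefore lie between $c\eta_{n_{j+1}}^{\alpha/2}$ and $C\eta_{n_j}^{\alpha/2}$. The same argument for the blocks defining $v_j$ gives the equivalent form of B2 stated in Section 3.1.

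Each $I_j$ lies in two consecutive blocks of the sequence defining $v_j$. So under B2, for $\alpha\le u\le2$, the sum $\sum_j\bar v_j^{u/2}$ is finite and tends to $0$ as $t_0\to\infty$. If $\xi_t$ are uniformly bounded martingale differences in a Hilbert space, Doob's and Jensen's inequalities give

$$\mathbb E\,w_j^u\le C\bar v_j^{u/2}\quad(0<u\le2),\qquad\text{where}\quad w_j:=\max_{n_j\le t\le n_{j+1}}\Big\|\sum_{s=n_j}^{t-1}\eta_s\xi_s\Big\|.\tag{5}$$

**Lemma A.1. (Capture)**. Let $E=E_0\oplus E_1$ be an orthogonal splitting of a separable Hilbert space, with projectors $\pi_0,\pi_1$. Let $X_{t+1}=X_t+\eta_tV_t(X_t)$, where the $V_t$ are drawn i.i.d. from finitely many continuous maps and have mean $V$. Assume B2, and let $\gamma\in(1,2]$ satisfy $\gamma\ge\alpha$. Suppose that:

1. $V(0)=0$, and $DV$ is $(\gamma-1)$-Hölder near $0$;
2. $A:=-DV(0)$ is self-adjoint, vanishes on $E_0$, and satisfies $A\succeq\lambda I$ on $E_1$ for some $\lambda>0$;
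3. near $0$, $\pi_1V(X)=0$ implies $V(X)=0$.

Then there is a constant $C$ such that every sufficiently small $a>0$ admits a time $t_1$ with the following property. Start at any $t_0\ge t_1$ from any point with $\|X_{t_0}\|\le a$. With probability at least $\frac12$, $X_t$ converges to a zero $X_\infty$ of $V$, and

$$\|X_\infty-\pi_0X_{t_0}\|\le Ca^\gamma,\qquad\sum_j\Big(\operatorname{dist}(X_{n_j},V^{-1}(0))+\max_{n_j\le t\le n_{j+1}}\|X_t-X_{n_j}\|\Big)^\alpha<\infty.\tag{6}$$

Suppose also that $\dim E<\infty$, $\gamma=2$ and $\eta_t\asymp t^{-\beta}$ with $\frac12<\beta<1$. Then on this event, almost surely, $\|X_t-X_\infty\|=O(t^{1/2-\beta}\sqrt{\log t})$ and $\|V(X_t)\|=O(t^{-\beta/2}\sqrt{\log t})$.

*Proof.* Write $X=(x,y)\in E_0\oplus E_1$. By the implicit function theorem and condition 3, the zeros of $V$ near $0$ form a graph $y=h(x)$. Here $h(0)=0$, $Dh(0)=0$, and $Dh$ is $(\gamma-1)$-Hölder. Put $e:=y-h(x)$. Given $\kappa\in(0,1)$, choose $b>0$ so small that, for $\|X\|\le2b$, the $V_t$ are bounded and

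$$\|Dh(x)\|\le\kappa,\qquad\|V(X)+Ae\|\le\kappa\|e\|.\tag{7}$$

Let $\sigma$ be the first time that $\|X_t\|>b$. Take $a<b$, and take $t_1$ so large that $\eta_t\|A\|\le1$ for $t\ge t_1$ and $\|X_t\|\le2b$ for $t\le\sigma$. Define $w_j$ by Eq. (5) with $\xi_t:=(V_t-V)(X_t)1_{t<\sigma}$, and set $\zeta_j:=\|e_{n_j}\|+w_j$.

*Normal motion*. By Eq. (7), $\|V(X_t)\|\le C\|e_t\|\le C(\|e_{n_j}\|+2\|X_t-X_{n_j}\|)$. The discrete Grönwall inequality gives

$$\|X_t-X_{n_j}\|+\|e_t\|\le C\zeta_j\qquad(n_j\le t\le n_{j+1}\wedge\sigma).\tag{8}$$

Using Eq. (7) again, on the same range,

$$e_t=e_{n_j}-\sum_{s=n_j}^{t-1}\eta_sAe_s+O(w_j+\kappa\zeta_j).$$

The constants in these two estimates do not depend on $\kappa$ or $b$. Compare with the recursion that has no error term, and apply Grönwall once more. If $n_{j+1}\le\sigma$, we obtain $\|e_{n_{j+1}}\|\le e^{-\lambda/2}\|e_{n_j}\|+C(w_j+\kappa\zeta_j)$. Fix $\kappa$ so small that

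$$\|e_{n_{j+1}}\|\le\mu\|e_{n_j}\|+Cw_j\qquad\text{with }\mu<1.\tag{9}$$

Raise this to the power $u\in\{\alpha,\gamma\}$, using subadditivity if $u\le1$ and convexity otherwise. Summing gives

$$\sum_{j:\,n_j\le\sigma}\zeta_j^u\le C\Big(a^u+\sum_jw_j^u\Big).\tag{10}$$

*Tangential motion*. Evaluating derivatives at $(x,h(x))$, define

$$K(x):=(\pi_0\partial_yV)(\pi_1\partial_yV)^{-1},\qquad G(x):=(I-K(x)Dh(x))^{-1}.$$

For small $b$, both are well defined and $(\gamma-1)$-Hölder, and $K(0)=0$. Taylor expansion in $y$ gives $(\pi_0-K(x)\pi_1)V(X)=O(\|e\|^\gamma)$.

Consider a block with $n_{j+1}\le\sigma$. Let $\Delta$ denote increments over it, let $K_j,G_j$ be the values at $x_{n_j}$, and put $W_j:=\sum_{I_j}\eta_t\xi_t$. By Eq. (8), $(\pi_0-K_j\pi_1)V(X_t)=O(\zeta_j^\gamma)$ throughout the block. Summing the updates, and separately expanding $h$, we find

$$\Delta x-K_j\Delta y=(\pi_0-K_j\pi_1)W_j+O(\zeta_j^\gamma),\qquad\Delta y=\Delta e+Dh(x_{n_j})\Delta x+O(\zeta_j^\gamma).$$

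Hence $\Delta x=G_jK_j\Delta e+G_j(\pi_0-K_j\pi_1)W_j+O(\zeta_j^\gamma)$. Set $Y_j:=x_{n_j}-G_jK_je_{n_j}$. Since $\|G_{j+1}K_{j+1}-G_jK_j\|\,\|e_{n_{j+1}}\|\le C\zeta_j^\gamma$, it follows that

$$Y_{j+1}-Y_j=M_{j+1}-M_j+O(\zeta_j^\gamma),\qquad M_j:=\sum_{i<j}1_{n_i<\sigma}\,G_i(\pi_0-K_i\pi_1)W_i.\tag{11}$$

The process $M_j$ is a martingale with $\mathbb E\sup_j\|M_j\|^2\le C\sum_j\bar v_j$, so it converges almost surely.

*Conclusion*. By Eq. (5) and Markov's inequality, for large $t_1$ the event

$$\Big\{\sup_j\|M_j\|\le a^\gamma,\quad\sum_jw_j^\gamma\le a^\gamma,\quad\sum_jw_j^\alpha<\infty\Big\}$$

has probability at least $\frac12$. On this event, Eqs. (10) and (11) give $\zeta_j\le Ca$ and $\|Y_j-x_{t_0}\|\le Ca^\gamma$ whenever $n_j\le\sigma$. Here we used $\|K_0\|\le Ca^{\gamma-1}$ to bound $Y_0-x_{t_0}$. By Eq. (8), $\|X_t\|\le Ca$ for all $t\le\sigma$. If $Ca<b$, this forces $\sigma=\infty$.

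Now $Y_j$ converges and $\zeta_j\to0$. So $X_t\to(x_\infty,h(x_\infty))$, where $x_\infty=\lim_jY_j$ and $h(x_\infty)=O(a^\gamma)$. This proves the first part of Eq. (6). The second follows from Eqs. (8) and (10).

*Rates*. Here $n_j\asymp j^{1/(1-\beta)}$ and $\bar v_j\asymp n_j^{-\beta}$. Step $t$ contributes at most $C\eta_t$ to each of the martingales above. The maximal Azuma–Hoeffding inequality and Borel–Cantelli give

$$w_j=O\big(n_j^{-\beta/2}\sqrt{\log n_j}\big),\qquad\|M_\infty-M_j\|=O\big(n_j^{1/2-\beta}\sqrt{\log n_j}\big).$$

By Eq. (9), $\zeta_j$ obeys the same bound as $w_j$. Therefore $\sum_{i\ge j}\zeta_i^2=O(n_j^{1-2\beta}\log n_j)$. Both rates follow from Eqs. (8) and (11), since $\beta/2>\beta-\frac12$. ■

**Lemma A.2. (From capture to almost sure convergence)**. Let $\mathcal G\in\mathcal F_\infty$ and $R\subset\mathbb R^d$. Suppose each point of $R$ has an open neighbourhood $O$ such that $\mathbb P(\mathcal G\mid\mathcal F_t)\ge\frac12$ on $\{\theta_t\in O\}$ for all large $t$. Then, almost surely, $\mathcal G$ occurs if $(\theta_t)$ has a cluster point in $R$.

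*Proof.* Countably many of these neighbourhoods cover $R$. A trajectory with a cluster point in $R$ visits one of them infinitely often. By Lévy's zero–one law, $1_{\mathcal G}=\lim_t\mathbb P(\mathcal G\mid\mathcal F_t)\ge\frac12$ on almost every such trajectory. ■

### A.2 Proof of Theorem 1: Convergence of the response

Let $\theta_*$ be regular and let $q$ be a nearby critical point. The matrix $H(q)$ annihilates the tangent space of the critical manifold, so its rank is at most that of $H(\theta_*)$. By continuity, $PH(q)$ has at least that rank. Thus the ranks agree, and $P$ is injective on $\operatorname{Range}H(q)$.

To make Eq. (2) homogeneous, choose a vector $\bar r$ and set

$$\mathbf A(\theta):=\begin{pmatrix}H(\theta)&H(\theta)\bar r-g(\theta)\\0&0\end{pmatrix}.$$

Define $\hat{\mathbf A}_t$ in the same way from $\hat H_t,\hat g_t$. Let $\Psi_{n,n}:=I$ and $\Psi_{n,t+1}:=(I-\eta_t\hat{\mathbf A}_t(\theta_t))\Psi_{n,t}$. Then $\Psi_{n,t}$ sends $(r_n-\bar r,1)$ to $(r_t-\bar r,1)$, and its upper left block is $\partial\theta_t/\partial\theta_n$. Changing $\bar r$ conjugates all these matrices by one fixed shear.

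With $\bar r=r_{\tt IF}(\theta_*)$, we have $\mathbf A(\theta_*)=\operatorname{diag}(H(\theta_*),0)$. At nearby critical points $q$, regularity gives

$$\operatorname{Range}\mathbf A(q)=\operatorname{Range}H(q)\times\{0\},\qquad\dim\operatorname{Null}\mathbf A(q)=\dim\operatorname{Null}\mathbf A(\theta_*).\tag{12}$$

**Step 1: Capture**. We claim that, almost surely on the event in the theorem, $\theta_t$ converges to some $\theta_\infty$ and there is a $t_0$ for which the following holds.

- If $\alpha\le1$: there are critical points $q_j$ with $\sum_j\max_{n_j\le t\le n_{j+1}}\|\theta_t-q_j\|^\alpha<\infty$.
- If $\alpha>1$: $\Psi_{t_0,t}$ converges to a matrix $\Psi_{t_0,\infty}$ whose range equals $\operatorname{Null}\mathbf A(\theta_\infty)$.

Neither statement depends on $\bar r$. By Lemma A.2, it suffices to prove each with conditional probability at least $\frac12$ when $t_0$ is large and $\theta_{t_0}$ is close to a given regular $\theta_*$.

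For $\alpha\le1$, apply Lemma A.1 to $X=\theta-\theta_*$ and $V=-\nabla\mathcal L$, with $\gamma=1+\alpha$.

For $\alpha>1$, take $\bar r=r_{\tt IF}(\theta_*)$. Apply Lemma A.1 with $\gamma=\alpha$ to

$$X=(\theta-\theta_*,U),\qquad V_t(X)=\big(-\nabla\hat{\mathcal L}_t(\theta),\,-\hat{\mathbf A}_t(\theta)U\big),$$

where $U$ is a $(d+1)\times(d+1)$ matrix with the Frobenius norm. Condition 1 follows from B1. Condition 2 holds because $-DV(0)$ multiplies the two components by $H(\theta_*)$ and $\mathbf A(\theta_*)$. For condition 3, suppose $\pi_1V=0$. Then $P\nabla\mathcal L(\theta)=0$, so $\theta$ is critical. Also $\operatorname{diag}(P,0)\mathbf A(\theta)U=0$. By Eq. (12) and the injectivity of $P$, this gives $\mathbf A(\theta)U=0$.

Start from $\|\theta_{t_0}-\theta_*\|<a/2$ and $U_{t_0}=aI/(2\sqrt{d+1})$. Then $U_t$ is a scalar multiple of $\Psi_{t_0,t}$. On the capture event, Eq. (6) puts $\Psi_{t_0,\infty}$ within $Ca^{\alpha-1}$ of the orthogonal projector onto $\operatorname{Null}\mathbf A(\theta_*)$. For small $a$, its rank is therefore at least $\dim\operatorname{Null}\mathbf A(\theta_\infty)$. Since $\mathbf A(\theta_\infty)\Psi_{t_0,\infty}=0$, the claim follows.

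**Step 2: Freezing the coefficients**. Let $w_j'$ be the maximum in Eq. (5) for $\xi_t=(\hat{\mathbf A}_t-\mathbf A)(\theta_t)$. Take $\bar r=0$ and stop when $\theta_t$ leaves a ball of integer radius. Eq. (5) shows that $\sum_j(w_j')^\alpha<\infty$ for every $t_0$, almost surely on bounded trajectories. By conjugation, this then holds for all $\bar r$.

From now on we fix a trajectory. Its limit $\theta_\infty$ is its only cluster point, so it is regular. Set $\bar r=r_{\tt IF}(\theta_\infty)$. For $q$ near $\theta_\infty$ and $n_j\le n\le t\le n_{j+1}$,

$$\Big\|\Psi_{n,t}-\prod_{s=n}^{t-1}(I-\eta_s\mathbf A(q))\Big\|\le C\Big(w_j'+\max_{s\in I_j}\|\mathbf A(\theta_s)-\mathbf A(q)\|\Big).\tag{13}$$

To see this, note that $s\mapsto\Psi_{n,s}$ has norm and total variation at most $C$ on the block. Summation by parts gives $\|\sum_{s=n}^{t-1}\eta_s\xi_s\Psi_{n,s}\|\le Cw_j'$, and Grönwall's inequality then yields Eq. (13).

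**Step 3: Late products are close to a projector**. Let $\Pi$ be the orthogonal projector onto $\operatorname{Null}\mathbf A(\theta_\infty)$. We show that

$$\lim_{n\to\infty}\limsup_{t\to\infty}\|\Psi_{n,t}-\Pi\|=0.\tag{14}$$

In this step, block matrices refer to the splitting into the nullspace and range of $\mathbf A(\theta_\infty)$. We construct matrices $T_j\to I$ and consider $\Gamma_j:=T_{j+1}^{-1}\Psi_{n_j,n_{j+1}}T_j$ for large $j$.

*Case $\alpha\le1$*. Here $q_j\to\theta_\infty$. Let $\Pi_j$ be the spectral projector of $\mathbf A(q_j)$ for the eigenvalues inside a fixed small circle about $0$. It has the same rank as $\Pi$, so by Eq. (12) its range is exactly $\operatorname{Null}\mathbf A(q_j)$. Set $T_j:=\Pi_j\Pi+(I-\Pi_j)(I-\Pi)$. Then $T_j^{-1}\mathbf A(q_j)T_j=\operatorname{diag}(0,A_j)$, where $A_j$ tends to a positive definite matrix.

The resolvent formula for $\Pi_j$ gives $\|T_{j+1}-T_j\|\le C\|q_{j+1}-q_j\|^\alpha$, which is summable by Step 1. Also $\sum_jw_j'<\infty$. So Eq. (13) with $q=q_j$ yields

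$$\Gamma_j=\operatorname{diag}(I,D_j)+R_j,\qquad\|D_j\|\le\mu<1,\qquad\sum_j\|R_j\|<\infty.$$

Expanding the product, $\|\Gamma_{i-1}\cdots\Gamma_j-\Pi\|\le\mu^{i-j}+\exp(\sum_{l\ge j}\|R_l\|)-1$.

*Case $\alpha>1$*. Choose $U$ with $\Psi_{t_0,\infty}U=\Pi$, and set $T_j:=\Psi_{t_0,n_j}U\Pi+I-\Pi$. Then $T_j\to I$ and $\Gamma_j\Pi=\Pi$. With Eq. (13) for $q=\theta_\infty$, this gives

$$\Gamma_j=\begin{pmatrix}I&Q_j\\0&D_j\end{pmatrix},\qquad Q_j\to0,\qquad\|D_j\|\le\mu<1.$$

Hence $\|\Gamma_{i-1}\cdots\Gamma_j-\Pi\|\le\mu^{i-j}+\sup_{l\ge j}\|Q_l\|/(1-\mu)$.

In both cases, Eq. (14) follows for $n$ and $t$ at block endpoints. By Eq. (13), the factor from a partial block is within $o(1)$ of a matrix $F$ with $\|F\|\le1$ and $F\Pi=\Pi F=\Pi$. So Eq. (14) holds in general.

**Step 4: Conclusion**. Fix $l$ and write $\Psi_{l,t}=\Psi_{n,t}\Psi_{l,n}$. Eq. (14) first shows that $\Psi_{l,t}$ is bounded in $t$. It then gives $\lim_n\limsup_t\|\Psi_{l,t}-\Pi\Psi_{l,n}\|=0$. So $\Psi_{l,t}$ is Cauchy, and its limit has range in $\operatorname{Range}\Pi=\operatorname{Null}H(\theta_\infty)\times\mathbb R$. This proves (a) and the statements about $J_n$.

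Eq. (14) now says that $\Psi_{n,\infty}\to\Pi$. Since $\bar r\in\operatorname{Range}H(\theta_\infty)$, we have $\Pi(-\bar r,1)=(0,1)$. Hence $r^{(n)}_\infty\to\bar r$. By linearity,

$$r_\infty=r_\infty^{(n)}+\sum_{t<n}\eta_tJ_{t+1}\hat g_t(\theta_t).$$

Letting $n\to\infty$ proves (b).

For (c), include the rates from Lemma A.1 in the event of Step 1. They bound $\Psi_{t_0,t}-\Psi_{t_0,\infty}$ and $\mathbf A(\theta_t)\Psi_{t_0,t}$. Applying these matrices to $(r_{t_0}-\bar r,1)$ gives the two estimates. ■

### A.3 Proof of Theorem 2: Divergence when B2 fails

**The problems**. Let $\chi$ be smooth, supported in $[-1,1]$, and equal to $1$ near $0$. Define

$$\mathcal L(x,y,z):=\tfrac12(y^2+z^2)-\tfrac12x^2|y|^\alpha\chi(x/y),\qquad\phi:=y+\nu xz,$$

where the term containing $\chi$ is zero at $y=0$. The first problem has $\nu=0$ and the second has $\nu=1$. Take $N=4$, $B=2$, $k=1$ and

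$$\ell_1=xy^2,\qquad\ell_2=2(\mathcal L+\phi)-\ell_1,\qquad\ell_3=\ell_4=\mathcal L-\phi.$$

Independent fair signs $\omega_t=\pm1$ select the batch $\{1,2\}$ or $\{3,4\}$, respectively. Then $\hat{\mathcal L}_t=\mathcal L+\omega_t\phi$ and $\hat g_t=(1+\omega_t)g$.

The term containing $\chi$ is positively homogeneous of degree $2+\alpha$ in $(x,y)$ and smooth away from $(0,0)$. So B1 holds. We have $\partial_y\mathcal L=y+O(|y|^{1+\alpha})$ and $\partial_z\mathcal L=z$, so the critical points near the origin form the $x$-axis. There $H=\operatorname{diag}(0,1,1)$ and $g=0$. Hence the origin is regular.

**The weights**. Start at $(0,1,0)$. Then $\theta_t=(0,y_t,0)$, where $y_{t+1}=(1-\eta_t)y_t-\eta_t\omega_t$ and $|y_t|\le1$. From

$$\mathbb E[y_{t+1}^2\mid\mathcal F_t]=(1-\eta_t)^2y_t^2+\eta_t^2$$

we get $\mathbb Ey_t^2\to0$, so $\liminf_t|y_t|=0$ almost surely. Under A2, $y_t^2+\sum_{s\ge t}\eta_s^2$ is a nonnegative supermartingale, so $y_t\to0$.

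**The response**. Put $\lambda_t:=|y_t|^\alpha$ and $f_t:=\eta_t(1+\omega_t)y_t^2\ge0$. Then $r_t=(a_t,0,b_t)$, with

$$a_{t+1}=(1+\eta_t\lambda_t)a_t-\nu\eta_t\omega_tb_t+f_t,\qquad b_{t+1}=(1-\eta_t)b_t-\nu\eta_t\omega_ta_t.\tag{15}$$

Set $p_t^\pm:=a_t\pm b_t$ and $D_t:=1+\eta_t(\lambda_t-1)/2\ge\frac34$. Then

$$p_{t+1}^\pm=(D_t\mp\nu\eta_t\omega_t)\,p_t^\pm+\tfrac12\eta_t(1+\lambda_t)\,p_t^\mp+f_t.$$

All coefficients are positive. Since $y_t$ never vanishes twice in a row, almost surely some $f_t$ is positive. After that time both $p_t^\pm$ are positive.

Let $u_t:=\sqrt{p_t^+p_t^-}\le a_t$. By Cauchy–Schwarz,

$$u_{t+1}\ge\Big(\sqrt{D_t^2-\nu\eta_t^2}+\tfrac12\eta_t(1+\lambda_t)\Big)u_t\ge(1+\eta_t\lambda_t-2\nu\eta_t^2)\,u_t.$$

Taking logarithms, for large $t$,

$$\log a_t\ge\tfrac12\sum_{s<t}\eta_s\lambda_s-4\nu\sum_{s<t}\eta_s^2-O(1).\tag{16}$$

**The accumulated curvature**. Use blocks with $t_0=0$, so that $\bar v_j=v_j$. Fix $t\in I_{j+1}$ and condition on $\mathcal F_{n_j}$. Then $y_t$ is a constant plus a weighted sum $S$ of independent signs. The sign $\omega_s$ has weight at least $c\eta_s$ in absolute value, so $\mathbb ES^2\ge cv_j$. Since $\mathbb ES^4\le3(\mathbb ES^2)^2$, the Paley–Zygmund inequality and the symmetry of $S$ give

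$$\mathbb P\big(|y_t|\ge c\sqrt{v_j}\ \big|\ \mathcal F_{n_j}\big)\ge\tfrac1{24}.$$

Hence $Z_j:=\sum_{t\in I_{j+1}}\eta_t\lambda_t$ satisfies $\mathbb E[Z_j\mid\mathcal F_{n_j}]\ge3c_0v_j^{\alpha/2}$ for some $c_0>0$.

The variable $Z_j$ is $\mathcal F_{n_{j+2}}$-measurable and lies in $[0,2]$, where $e^{-Z}\le1-Z/3$. So the partial products of $\exp(c_0v_j^{\alpha/2}-Z_j)$ over even $j$ form a nonnegative supermartingale, and likewise over odd $j$. Both are almost surely bounded. Therefore

$$\sum_{i\le j}Z_i\ge c_0\sum_{i\le j}v_i^{\alpha/2}-O(1).$$

With $\nu=0$, this and Eq. (16) prove (a). In case (b), they give $\log a_t\ge c\,t^{1-\beta(1+\alpha/2)}-O(1)$, where the exponent is positive. So $\eta_ta_t\to\infty$, and the second part of Eq. (15) shows that $b_t$ is unbounded. ■

### A.4 Proof of Theorem 3: Differentiation commutes with infinite training

Fix a persistent $\theta_*$. It is regular by Section A.5. Put $\bar r:=r_{\tt IF}(\theta_*)$.

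Let $W$ be the Sobolev space $W^{p+1,2}([-1,1];\mathbb R^d)$. We use two standard facts: $W$ embeds continuously in $C^p$, and composition with a $C^\infty$ function is a $C^\infty$ map on $W$. Let $(f,c)\in E:=W\times\mathbb R$ encode the curve $\vartheta(z):=\theta_*+cz\bar r+f(z)$, and set

$$V_t(f,c):=\Big(z\mapsto-(\nabla\hat{\mathcal L}_t-cz\,\hat g_t)(\vartheta(z)),\ 0\Big).$$

The mean $V$ is smooth and vanishes at $0$. Since $H(\theta_*)\bar r=g(\theta_*)$, we have $DV(0)(f,c)=(-H(\theta_*)f,0)$. This verifies conditions 1 and 2 of Lemma A.1, with $\alpha=\gamma=2$ and $\pi_1(f,c)=(Pf,0)$. Condition 3 is persistence, applied at each $z$ with $\varepsilon=cz$.

Take $a$ and $t_1$ from the lemma. Suppose $t_0\ge t_1$ and $\|\theta_{t_0}-\theta_*\|<a/2$. Given $\mathcal F_{t_0}$, the curve $\theta_{t_0}(\cdot)$ is fixed and smooth. As $c\to0$, the function $f_c(z):=\theta_{t_0}(cz)-\theta_*-cz\bar r$ tends in $W$ to the constant $\theta_{t_0}-\theta_*$, whose norm is less than $a$. Let $c$ be the largest of $1,\frac12,\frac14,\dots$ with $\|(f_c,c)\|\le a$. This choice is $\mathcal F_{t_0}$-measurable.

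By Eq. (1), the iteration started at $(f_c,c)$ encodes $z\mapsto\theta_t(cz)$ for all $t\ge t_0$. So with conditional probability at least $\frac12$, $\theta_t(\cdot)$ converges in $C^p[-c,c]$. Now apply Lemma A.2 to the event that this convergence holds for some dyadic $c$. Convergence in $C^2$ bounds the second derivatives uniformly in $t$, and Taylor's theorem gives Eq. (4). ■

### A.5 Proof of Theorem 4: Generic weights

Let $\mathcal C:=\{(\theta,s):\nabla\mathcal L_s(\theta)=0\}$. Put $s$ in $\mathcal E$ if some open set $O\subset\mathbb R^{d+1}$ satisfies $\emptyset\ne O\cap\mathcal C\subset\mathbb R^d\times\{s\}$. We may take $O$ from a countable base, and $O$ determines $s$. So $\mathcal E$ is countable.

Let $\theta_*$ be a Morse–Bott minimum of $\mathcal L_{s_0}$, with projector $P$. By the implicit function theorem, the solutions of $P\nabla\mathcal L_s(\theta)=0$ near $(\theta_*,s_0)$ form a $C^1$ graph $\theta=\Theta(x,s)$. Here $x=(I-P)(\theta-\theta_*)$ ranges over a ball and $s$ over an interval. Define $F(x,s):=\nabla\mathcal L_s(\Theta(x,s))$. Locally $\mathcal C$ is the set where $F=0$, and the Morse–Bott condition says that $F(\cdot,s_0)\equiv0$.

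Suppose $\partial_sF(x_1,s_0)\ne0$ for some $x_1$. Near $(x_1,s_0)$ we then have $F(x,s)=(s-s_0)(\partial_sF(x_1,s_0)+o(1))$, so $s_0\in\mathcal E$. Thus, for $s_0\notin\mathcal E$,

$$0=\partial_sF(x,s_0)=\nabla^2\mathcal L_{s_0}(\Theta)\,\partial_s\Theta-g(\Theta)\qquad\text{for all }x.$$

This is the range condition. Persistence means that $F\equiv0$ near $(0,s_0)$, so the same identity shows that every persistent minimum is regular.

If the losses are analytic, then so is $F$. If $F\not\equiv0$, there is a least $i\ge1$ such that $\partial_s^iF(x_1,s_0)\neq0$ for some $x_1$. Near that point, $F(x,s)=(s-s_0)^i(\partial_s^iF(x_1,s_0)/i!+o(1))$. Again $s_0\in\mathcal E$. ■

### A.6 Proof of Proposition 1: The roles of A1–A6

(a) The pair $(\theta_t,r_t)$ is a stochastic approximation of

$$\dot\theta=-\nabla\mathcal L(\theta),\qquad\dot r=g(\theta)-H(\theta)r.$$

By A2 and stopping on balls, the series of noise terms converges almost surely on bounded trajectories. Interpolate the iterates linearly in the time $\tau_t$, and shift time along a subsequence that converges to a cluster point $(\theta,r)$. By Arzelà–Ascoli, a further subsequence converges to a solution of the ODE that passes through $(\theta,r)$ and is bounded on all of $\mathbb R$.

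Its first component is constant, because $\nabla\mathcal L(\theta_t)\to0$. So $\dot r(s)=e^{-sH(\theta)}\dot r(0)$, and this is bounded on $\mathbb R$. As $H(\theta)$ is symmetric, $\dot r(0)$ lies in its nullspace. Then $r(s)=r+s\dot r(0)$, and boundedness forces $\dot r(0)=0$.

(b) Fix $\theta_*\in\mathcal S^m$. Run gradient flow from a nearby point $\theta(0)$ to its limit $q\in\mathcal S^m$, and put $e(s):=\theta(s)-q$. Uniform convergence and continuous dependence on initial data show that $q\to\theta_*$ and $\sup_s\|e(s)\|\to0$ as $\theta(0)\to\theta_*$. By A1, $\dot e=-H(q)e+O(\|e\|^2)$. Split $e=e^0+e^1$ into the nullspace and range of $H(q)$, and let $\lambda$ be the bound in A5.

Suppose $\|e^0(0)\|>\|e^1(0)\|$. The flow cannot reach $q$ in finite time. At any time when $\|e^0\|=\|e^1\|\neq0$, we have

$$\tfrac{d}{ds}\big(\|e^0\|^2-\|e^1\|^2\big)\ge2\lambda\|e^1\|^2-C\|e\|^3>0.$$

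So the strict inequality holds for all time. It follows that $|\frac d{ds}\log\|e^0\||\le C\|e\|$, which is integrable by A6. This contradicts $e^0\to0$.

Hence $\|H(q)e(0)\|\ge\lambda\|e(0)\|/\sqrt2$. Also $\|(I-P)H(q)\|\le\|H(q)-H(\theta_*)\|$. Together these give $\|P\nabla\mathcal L(\theta(0))\|\ge\frac\lambda2\|e(0)\|$ for $\theta(0)$ near $\theta_*$. If the left side vanishes, then $\theta(0)=q\in\mathcal S^m$. So $\theta_*$ is a Morse–Bott minimum, all nearby critical points lie in $\mathcal S^m$, and A4 gives regularity. ■

## B Related Work

**Influence functions and unrolling**. Koh and Liang [2] brought IFs to deep learning. Hara et al. [3] and Bae et al. [4] attribute through the training trajectory, and the summands of Eq. (3) are infinite-horizon versions of the per-step terms in [3]. Our setting, and the idea of treating $(\theta_t,r_t)$ as one stochastic approximation, come from [1]. Schioppa et al. [8] and Deng et al. [9] study how linearisation error grows with training time. Theorem 3 gives conditions under which it stays bounded.

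**Derivatives of optimisation algorithms**. Iutzeler, Pauwels and Vaiter [5] obtain mean-square rates for derivatives of SGD when every sample loss is strongly convex. They also treat constant step sizes, which we do not. Arbel and Mairal [7] prove that the limit of deterministic gradient flow is differentiable under a global parametric Morse–Bott assumption. They recover the pseudoinverse formula when the flow starts at a minimiser. Their result is the closest precedent for Theorems 1(b) and 3, and the threshold B2 has no counterpart in it. Bolte et al. [10] study a nondegenerate parametric Morse condition and its relation to genericity. Masiha et al. [11] derive pseudoinverse hypergradients for an optimally selected point on a manifold of minima.

**SGD near manifolds of minima**. The behaviour of the weights is studied in [12, 13, 14], and we claim no novelty for their convergence alone. Several of our tools adapt familiar ideas. Lemma A.1 is a lock-in estimate in the style of Borkar [15]. The variable $Y_j$ is a first-order version of the limit map used by Katzenberger [16] and by Li, Wang and Arora [17]. The case $\alpha\le1$ of Step 3 is a Levinson-type argument [18]. Lifting a random flow to a Sobolev space of maps is a standard device in the theory of stochastic flows.
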